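# The Price of Bounded Delay for a Multivariate Gaussian on a Gaussian MAC at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmission of jointly Gaussian sources by separate encoders over a Gaussian multiple access channel is studied, with the code length $n$ held fixed while the signal-to-noise ratio (SNR) grows. The number of sources and their covariance matrix (nonsingular, with equal variances) are fixed, and there is one channel use per source vector. We consider the gap in dB between the least achievable mean squared error and the standard distortion lower bound. Whenever the sources are not independent, the high-SNR gap lies between $c/\sqrt n$ and $(\log n)^C/\sqrt n$ for all large $n$. The bound, including its coherent combining gain, can therefore be approached with a delay that does not depend on the SNR. For independent sources, and for collaborating encoders with the same received power, the gap is $O((\log n)/n)$. Up to logarithmic factors, separate encoding of correlated sources thus at least squares the required delay.

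## I. Introduction

We consider joint source-channel coding (JSCC) of $M$ correlated memoryless Gaussian sources over a Gaussian multiple access channel (GMAC). Each source has its own encoder, and the receiver reconstructs all of them. Correlation helps in two ways: it lowers the joint description rate, and it lets the transmitted signals add coherently. The standard distortion lower bound grants both gains in full [1], [2].

Lapidoth and Tinguely [1] showed that for two sources the bound is tight at high SNR. Their analysis first lets the code length tend to infinity. Floor et al. [2] studied the opposite regime. They proposed a zero-delay scheme, the distributed quantizer linear coder, and asked what becomes of its gap to the bound when the code length is increased and the sources are correlated. Its vector version [3] closes in on the bound for independent sources, but leaves a gap for correlated ones.

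This raises the question of whether *any* scheme approaches the bound with a delay that is independent of the SNR, and if so, how fast. The order of the limits matters here. The distortion tends to zero as the SNR grows, so any fixed probability of a gross decoding error eventually dominates it. Random binning at a fixed code length leaves such a probability.

The main contribution is an answer to this question up to logarithmic factors. Let $\Gamma_n(P)$ be the logarithm of the ratio between the least distortion at code length $n$ and SNR $P$, and the lower bound. Fix $M\ge2$ and a nonsingular, non-diagonal covariance matrix with equal variances. We prove that for all large $n$,

$$
\frac{c}{\sqrt n}\le\liminf_{P\to\infty}\Gamma_n(P)\le\limsup_{P\to\infty}\Gamma_n(P)\le\frac{(\log n)^C}{\sqrt n}. \tag{1}
$$

Under average distortion, fluctuations of order $n^{-1/2}$ often cancel. For instance, lossy source coding has redundancy of order $(\log n)/n$ [4]. The closest converse to (1) that we know of is by Kochman, Ordentlich and Polyanskiy [5]. They obtained an $n^{-1/2}$ gap for a binary source on a binary symmetric channel with bandwidth expansion, through a reduction to broadcasting. The gap in (1) has a different cause, since it disappears when the encoders collaborate. A separate encoder can adapt to its own source block, but not to the inner product of that block with another one.

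The scheme behind the upper bound uses the addition in the channel to evaluate an entropy code that no single encoder could compute. Its main tool is a variant of the *additive randomized encodings* of Halevi, Ishai, Kushilevitz and Rabin [6]. Bitansky, Erabelli, Garg and Ishai [7] showed that every function has such an encoding with statistical security. We need two properties that their definition does not require: decoding must never fail, and the sum must waste almost none of its alphabet. We give a direct construction with both.

The paper is organized as follows. Section II formulates the problem, proves the lower bound in (1), and treats independent sources and collaborating encoders. Section III presents the scheme and calculates its distortion and power. Section IV summarizes. Three quoted theorems are stated in the Appendix.

## II. Problem statement and bounds

### A. Problem statement

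Let $M\ge2$, and let $K$ be a positive definite $M\times M$ matrix with unit diagonal. Its largest and smallest eigenvalues are $\lambda$ and $\mu$. The source emits $n$ independent $\mathcal N(0,K)$ vectors. Encoder $m$ sees only the sequence $x_m\in\mathbb R^n$ of $m$-th components, and sends $y_m=f_m(x_m)\in\mathbb R^n$. The received signal is

$$
z=\sum_{m=1}^M y_m+w,
$$

where $w\sim\mathcal N(0,I)$ is independent of the sources. The estimates are $g_m(z)$. The maps $f_m$ and $g_m$ are arbitrary measurable functions. The distortion and the average power constraint are

$$
D=\frac1{Mn}\sum_m \mathbf E\|x_m-g_m(z)\|^2,\qquad \sum_m\mathbf E\|y_m\|^2\le nMP .
$$

Thus $P$ is the SNR. Let $D_n(P)$ be the infimum of $D$ over all codes.

Logarithms are natural. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $K$ and may change from line to line. "Large $n$" means beyond a threshold depending only on $K$. "Polylogarithmic" means at most $(\log n)^C$.

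### B. Distortion lower bound for arbitrary code length

Define

$$
\sigma_z^2=1+\lambda MP,\qquad D^*=\Big(\frac{\det K}{\sigma_z^2}\Big)^{1/M},\qquad \Gamma_n(P)=\log\frac{D_n(P)}{D^*}.
$$

For equal nonnegative correlations, $D^*$ is the high-SNR branch of the bound in [2, Prop. 1]. We rederive $D\ge D^*$ in a form that keeps the slack.

Fix a code with finite $D$. We may assume $\mathbf Ey_m=0$, since the receiver can add the means back. The first lemma is a stable version of the maximal correlation bound used in [1].

**Lemma 1.** *There are $n\times n$ matrices $A_m$ with $\sum_lK_{ml}A_l=\lambda A_m$ and $\sum_m\|A_m\|_F^2\le nMP$ such that $r_m=y_m-A_mx_m$ satisfies*

$$
n\sigma_z^2-\mathbf E\|z\|^2\ge\kappa\sum_m\mathbf E\|r_m\|^2 .
$$

*Here $\kappa\ge0$ depends only on $K$, and $\kappa>0$ if $K\ne I$.*

*Proof.* Expand the $i$-th coordinate of each $y_m$ in the orthonormal Hermite polynomials $H_\alpha(x_m)$, $|\alpha|\ge1$. Collect the $M$ coefficients in a vector $c_{i\alpha}\in\mathbb R^M$. The expectation $\mathbf E[H_\alpha(x_m)H_\beta(x_l)]$ equals $K_{ml}^{|\alpha|}$ if $\alpha=\beta$, and vanishes otherwise. Hence

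$$
\mathbf E\Big\|\sum_m y_m\Big\|^2=\sum_{i,\alpha}c_{i\alpha}^TK^{\circ|\alpha|}c_{i\alpha},\qquad \sum_{i,\alpha}\|c_{i\alpha}\|^2\le nMP,
$$

where $\circ$ denotes the entrywise product.

For $|\alpha|=1$, project $c_{i\alpha}$ on the $\lambda$-eigenspace of $K$. These projections are the entries of $A_1,\dots,A_M$. On the orthogonal complement, $K$ is at most $\lambda'$, its largest eigenvalue below $\lambda$.

For $j\ge2$, the Schur product theorem gives $K^{\circ(j-1)}\succeq\mu I$, and then

$$
0\preceq(\lambda I-K)\circ(K^{\circ(j-1)}-\mu I)=\big(\lambda-\mu(\lambda-1)\big)I-K^{\circ j}.
$$

The lemma follows with $\kappa=\min\{\lambda-\lambda',\mu(\lambda-1)\}$ if $K\neq I$, and with $\kappa=0$ if $K=I$. ∎

Let $\varphi_v$ be the $\mathcal N(0,vI)$ density on $\mathbb R^n$. Put

$$
\Lambda=\frac{Mn}2\log\frac D{D^*},\qquad \ell=\log\frac{p(x)\,\varphi_1\big(z-\sum_m y_m\big)}{\varphi_{\sigma_z^2}(z)\prod_m\varphi_D\big(x_m-g_m(z)\big)} .
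$$

The numerator of the last ratio is the joint density of $(x,z)$, and the denominator is also a probability density. Thus $\mathbf E\ell$ is a divergence. Evaluating the Gaussian terms gives

$$
\Lambda=\mathbf E\ell+\frac{n\sigma_z^2-\mathbf E\|z\|^2}{2\sigma_z^2}.
$$

Both terms are nonnegative. Therefore $D\ge D^*$, and

$$
\mathbf E\ell\le\Lambda,\qquad \kappa\sum_m\mathbf E\|r_m\|^2\le2\sigma_z^2\Lambda. \tag{2}
$$

### C. Distortion lower bound for finite code length

**Theorem 1.** *Let $K\ne I$. Then $\Gamma_n(P)\ge c/\sqrt n$ for all large $n$ and all $P\ge n^M$.*

Split the sources into common and individual components, $x_m=s_m+u_m$. Here $\nu=\mu/2$, the $u_m\sim\mathcal N(0,\nu I)$ are independent, and $s$ is an independent memoryless Gaussian source with covariance $K-\nu I$. Define

$$
\Psi=\frac{\|z\|^2}{2\sigma_z^2}-\frac12\sum_{m,l}(K^{-1})_{ml}\langle x_m,x_l\rangle .
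$$

Up to a constant, $\Psi$ is the logarithm of the channel volume that an ideal code would allot to the current source block. A good distributed code forces it to be nearly a sum of single-encoder terms.

**Lemma 2.** *There are functions $\psi_m$ such that*

$$
\mathbf E\Big|\Psi-\sum_m\psi_m(u_m,s,w)\Big|\le C(\Lambda+nD+1).
$$

*Proof.* Write $x_{-m}$ for the sources other than $x_m$, and let

$$
\ell_m=\log\frac{p(x_m\mid z,x_{-m},s)}{\varphi_D\big(x_m-g_m(z)\big)} .
$$

The sources are independent given $s$, and the channel is additive. The numerator is therefore $p(x_m\mid y_m+w,s)$, which is a function of $(u_m,s,w)$. The decoders cancel in $\ell-\sum_m\ell_m$, so this difference has the form $\Psi-\sum_m\psi_m(u_m,s,w)$.

The chain rules for divergence and mutual information give

$$
\mathbf E\ell_m=\mathbf E\log\frac{p(x_m\mid z,x_{-m})}{\varphi_D\big(x_m-g_m(z)\big)}+I(x_m;s\mid z,x_{-m})\le\mathbf E\ell+I(x;s\mid z).
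$$

At each time instant, $s$ given $x$ is Gaussian with mean $(I-\nu K^{-1})x$ and covariance $\nu(I-\nu K^{-1})$. Since $s-x-z$ is a Markov chain, $I(x;s\mid z)$ is at most the average divergence between this law and the same law with $g(z)$ in place of $x$. That divergence is at most $MnD/(2\nu)$.

Finally, $\mathbf Ee^{-\ell}\le1$, so $\Pr\{\ell<-t\}\le e^{-t}$ and $\mathbf E|\ell|\le\mathbf E\ell+2$. The same holds for each $\ell_m$. Now apply (2). ∎

*Proof of Theorem 1.* Let $\Pi$ be the orthogonal projection on $\lceil n/2\rceil$ orthonormal eigenvectors of $\sum_mA_m^TA_m$ with the smallest eigenvalues. This matrix has trace at most $nMP$, so

$$
\|A_m\Pi\|_{\rm op}^2\le2MP\le2\sigma_z^2 .
$$

Fix $m\ne l$. Replace $\Pi u_m$ by an independent copy, and let $\xi_m$ and $\eta_m$ be the resulting changes in $x_m$ and $r_m$. Do the same for $l$. Resampling neither, either or both of the two components gives four identically distributed configurations. The alternating sum over these configurations annihilates every $\psi_j$. Lemma 2 therefore gives

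$$
\mathbf E\left|\frac{\langle A_m\xi_m+\eta_m,\;A_l\xi_l+\eta_l\rangle}{\sigma_z^2}-(K^{-1})_{ml}\langle\xi_m,\xi_l\rangle\right|\le C(\Lambda+nD+1).
$$

By (2), $\mathbf E\|\eta_m\|^2$ and $\mathbf E\|\eta_l\|^2$ are at most $C\sigma_z^2\Lambda$. Also, $\xi_m\sim\mathcal N(0,2\nu\Pi)$ is independent of $(\xi_l,\eta_l)$. Hence

$$
\mathbf E|\langle\eta_m,\eta_l\rangle|\le C\sigma_z^2\Lambda,\qquad \mathbf E|\langle A_m\xi_m,\eta_l\rangle|\le C\sigma_z^2\sqrt\Lambda,
$$

and likewise with $m$ and $l$ interchanged. Removing these terms leaves

$$
\mathbf E|\xi_m^TS_{ml}\,\xi_l|\le C(\Lambda+nD+1),\qquad S_{ml}=\Pi\Big(\frac{A_m^TA_l}{\sigma_z^2}-(K^{-1})_{ml}I\Big)\Pi. \tag{3}
$$

A bilinear form $T$ in two independent centered Gaussian vectors satisfies $\mathbf ET^4\le9(\mathbf ET^2)^2$. Hölder's inequality then gives $\mathbf E|T|\ge\frac13(\mathbf ET^2)^{1/2}$. So the expectation in (3) is at least

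$$
\frac{2\nu}3\|S_{ml}\|_F\ge\frac{2\nu}{3\sqrt n}\,|\operatorname{tr}S_{ml}| .
$$

These traces cannot all be small. By the eigenvector relation in Lemma 1 and the identity $\sum_{m,l}K_{ml}(K^{-1})_{ml}=M$,

$$
\sum_{m\ne l}K_{ml}\operatorname{tr}S_{ml}=\frac{\lambda-1}{\sigma_z^2}\sum_m\|A_m\Pi\|_F^2+\Big\lceil\frac n2\Big\rceil(\operatorname{tr}K^{-1}-M).
$$

The first term is nonnegative. Since $\operatorname{tr}K=M$ and $K\neq I$, we have $\operatorname{tr}K^{-1}>M$. We conclude that

$$
\sqrt n\le C(\Lambda+nD+1).
$$

If $\Lambda\ge n$, there is nothing to prove. Otherwise $D\le eD^*\le e/n$, because $\det K\le1$ and $P\ge n^M$. Then $\Lambda\ge c\sqrt n$ for large $n$, which is the claim. ∎

### D. Independent sources and collaborating encoders

By collaboration we mean one encoder that sees all sources and has power $\lambda MP$, the largest received power available to separate encoders. The bound $D^*$ then still applies. The following benchmark uses nested quantizers and one linear layer, as in [2], [3], with a resolution adapted to the norm of each source block.

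**Proposition 1.** *If $K=I$, or if the encoders collaborate, then $\limsup_{P\to\infty}\Gamma_n(P)\le C(\log n)/n$ for all large $n$.*

*Proof.* Collaborating encoders first decorrelate the sources. In both cases we then have independent sources with variances $\mu_m$, where $\prod_m\mu_m=\det K$, and total power $\bar P=\lambda MP$. Fix $n$, and let the design distortion $D_0$ tend to zero.

Encoder $m$ computes $j=\lfloor\|x_m\|^2/\mu_m\rfloor+1$. If $j>\log^2(1/D_0)$, it sends a special message and its block is estimated by zero. This contributes $o(D_0)$ to the distortion. Otherwise it aims at the distortion $D^{(j)}=D_0\,j^{1+4/n}/n$. Since $\mathbf Ej^2\le(n+2)^2$,

$$
\mathbf ED^{(j)}\le D_0\big(1+O((\log n)/n)\big).
$$

For $m\ge2$, cover the ball of radius $\sqrt{\mu_mj}$ by balls of radius $\sqrt{nD^{(j)}}$. By Theorem 3 in the Appendix, $n^2(\mu_m/D_0)^{n/2}j^{-2}$ balls suffice. Summing over $j$, encoder $m$ has at most $2n^2(\mu_m/D_0)^{n/2}$ messages.

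Encoder 1 uses cubes of side $L\sqrt{D^{(j)}}$ instead, with $L=D_0^{-1/4}$. It has at most $4\big(2\pi e\mu_1/(L^2D_0)\big)^{n/2}$ messages. It also sends the position inside the cube linearly, scaled to $[0,L]^n$.

All messages are sent on the grid $\Delta\mathbb Z^n$, where $\Delta=L+2\sqrt L$. Noise beyond the guard distance $\sqrt L$ contributes $o(D_0)$. The messages of encoders $1,\dots,M-1$ occupy separate digits of each coordinate. Their combined radix $B$ is such that $B^n$ is $1+o(1)$ times the product of the above bounds on their message counts.

Encoder $M$ uses the points of $\Delta B\mathbb Z^n$ with norm at most $(1-1/n)\sqrt{n\bar P}$. There are at least $(2\pi e\bar P)^{n/2}/(n\Delta^nB^n)$ such points, which is enough when

$$
D_0^M=n^{C/n}\det K/\bar P .
$$

The other signals have amplitude $O(\Delta B)=o(\sqrt{\bar P})$, so the power constraint holds. ∎

## III. Distributed nonlinear JSCC

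**Theorem 2.** *For every $K$ as in Section II-A there is a constant $C$ such that, for all large $n$ and all $P\ge\exp\big((\log n)^C\big)$,*

$$
\Gamma_n(P)\le\frac{(\log n)^C}{\sqrt n}.
$$

A simple observation, not used in the proof, shows the difficulty. Suppose that two encoders use discrete codebooks whose sums $y_1+y_2$ are all separated by a guard distance. Since

$$
(y_1-y_2)-(y_1'-y_2')=(y_1+y_2')-(y_1'+y_2),
$$

the differences are separated by the same distance. The code therefore works equally well with $y_2$ negated. For one of the two signs, the received power is at most the sum of the transmit powers. Such a code cannot collect the coherent gain.

We therefore allow ambiguity at the receiver, but confine it to the least significant digits. Each sample is split into a coarse cell and an offset. A weighted sum of the cell indices is sent coherently. What is still needed to identify the cells is delivered without error by an additive encoding. The randomness used by that encoding is then replaced by the finest digits of the offsets.

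### A. Additive encodings

Let $F(\alpha_1,\dots,\alpha_M)$ take values in a finite set $\Omega$, where encoder $m$ holds $\alpha_m$. An *additive encoding* of $F$ with *defect* $\eta$ consists of a finite abelian group $G$ and independent random elements $V_m\in G$. The law of $V_m$ depends only on $\alpha_m$. For every input we require that

1. a fixed function of $V=\sum_mV_m$ equals $F(\alpha)$ with probability one;
2. $H(V)\ge\log(|G|/|\Omega|)-\eta$.

Independent encodings can be placed side by side, and their defects add. Suppose next that the encoders draw their inputs at random, independently of each other. Then $H(V)\ge H(F(\alpha))+H(V\mid\alpha)$, so

$$
\log|G|-H(V)\le\log|\Omega|-H(F(\alpha))+\eta. \tag{4}
$$

**Lemma 3.** *Let $\mathcal A$ and $\mathcal B$ be finite cyclic groups, let $J=|\mathcal A||\mathcal B|$, and let $q$ be an odd prime. Every two-encoder function $F:\mathcal A\times\mathcal B\to\{0,1\}$ has an additive encoding in $\mathcal A\times\mathcal B\times\mathbb F_q^{2J(J+1)}$ with defect $3J(\log q)/q$.*

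*Proof.* We first build a gate in which the two encoders hold labels $j,j'\in\mathcal A\times\mathcal B$. The gate reveals $F(j)$ if $j=j'$, and its output is nearly uniform otherwise.

Let $R=\mathbb F_q[\varepsilon]/(\varepsilon^2)$. Put $c_i=1$ if $F(i)=0$, and let $c_i$ be a fixed non-square of $\mathbb F_q$ if $F(i)=1$. The encoders draw uniform $X\in R^J$ and $Y\in R$, respectively. With $e_{j'}$ a unit vector, they send the following elements of $R^J\times R$:

$$
\Big(X,\;c_jX_j^2-2\sum_ic_iX_i^2+F(j)\varepsilon\Big),\qquad\big(Ye_{j'},\;2c_{j'}Y^2\big).
$$

Call the sum $(U,U')$. Then $U$ is uniform and independent of $Y$. The receiver computes

$$
T=U'+2\sum_ic_iU_i^2=c_jX_j^2+4c_{j'}Y(X_{j'}+Y)+F(j)\varepsilon .
$$

The map $(U,U')\mapsto(U,T)$ is a bijection.

*Case 1: $j\ne j'$.* Here $T=c_jU_j^2+4c_{j'}U_{j'}Y+F(j)\varepsilon$. With probability $1-1/q$ the element $U_{j'}$ is invertible, and then $T$ is uniform given $U$. Thus $H(T\mid U)\ge(1-1/q)\log q^2$.

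*Case 2: $j=j'$.* Here $T=c_j(U_j+Y)^2+F(j)\varepsilon$. The element $U_j+Y=\omega_0+\omega_1\varepsilon$ is uniform and independent of $U$, and

$$
T=c_j\omega_0^2+\big(2c_j\omega_0\omega_1+F(j)\big)\varepsilon .
$$

If the constant term is nonzero, it is a square exactly when $F(j)=0$. If it is zero, then $T=F(j)\varepsilon$. So $T$ always determines $F(j)$, by a rule that does not involve $j$. Given $\omega_0\ne0$, $T$ is uniform on $q(q-1)/2$ values. Hence

$$
H(T\mid U)\ge\Big(1-\frac1q\Big)\log\frac{q(q-1)}2\ge\log\frac{q^2}2-\frac{3\log q}q .
$$

Now let the inputs be $\alpha\in\mathcal A$ and $\beta\in\mathcal B$. The first encoder draws a uniform $\beta_0\in\mathcal B$ and sends $(\alpha,\beta_0)$. The second draws a uniform $\alpha_0\in\mathcal A$ and sends $(\alpha_0,\beta)$. The sum $t^*$ is uniform.

For each $t=(t_1,t_2)\in\mathcal A\times\mathcal B$, the encoders also run an independent gate with the labels $(\alpha,t_2-\beta_0)$ and $(t_1-\alpha_0,\beta)$. These labels coincide exactly when $t=t^*$, and they then equal $(\alpha,\beta)$. The receiver reads $F(\alpha,\beta)$ from gate $t^*$. Given $t^*$, the gates are independent, one is in Case 2, and the rest are in Case 1. Adding the entropies gives the stated defect. ∎

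The passage to shallow circuits follows a standard route in secure computation [6], [9] and uses Kilian's randomization [8]. What has to be checked here is the entropy.

**Lemma 4.** *Let $F\in\{0,\dots,4\}$ be a function of bits that are distributed among the encoders. Suppose that each indicator $1\{F\ge i\}$ has a fan-in-two Boolean circuit of depth at most $h$. For every prime $q>240$, $F$ has an additive encoding with defect $O(4^h(\log q)^2/q)$, in a product of $O(4^h\log q)$ cyclic groups of order at most $q$.*

*Proof.* Apply Theorem 4 to the four nontrivial indicators and concatenate the programs. This gives $L\le4^{h+1}$, input bits $\beta_1,\dots,\beta_L$, and permutations $\pi_t(0),\pi_t(1)$ of $\mathbb Z_5$, such that $\pi_L(\beta_L)\cdots\pi_1(\beta_1)$ is the shift by $F$.

Encoder 1 draws $\rho_0$ uniformly among the permutations fixing $0$. It draws $\rho_1,\dots,\rho_{L-1}$ independently and uniformly, and lets $\rho_L$ be the identity. Put

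$$
\tilde\pi_t(\beta)=\rho_t\,\pi_t(\beta)\,\rho_{t-1}^{-1}.
$$

The product of the $\tilde\pi_t(\beta_t)$ maps $0$ to $F$. For fixed inputs, the tuple $(\tilde\pi_t(\beta_t))_t$ determines all the $\rho_t$, so its entropy is $\log(120^L/5)$.

Let $r=\lceil\log_2q\rceil$. Number the 120 permutations, and let an $r$-bit integer represent its residue modulo 120. For each $t$ and $\beta$, encoder 1 draws an independent uniform representative of $\tilde\pi_t(\beta)$. Every permutation has at least $2^r/120-1$ representatives. The $L$ strings selected by $\beta_1,\dots,\beta_L$ therefore determine $F$, and have entropy at least

$$
Lr\log2-\log5-O(L/q).
$$

Each selected bit is a function of $\beta_t$ and two bits held by encoder 1. If encoder 1 also holds $\beta_t$, it sends the selected bit in $\mathbb Z_2$. Otherwise we use Lemma 3 with $J=8$. Inequality (4) completes the proof. ∎

### B. Identification of the coarse cells

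In this subsection $x=(x_1,\dots,x_M)$ is a single source vector. The *cell* $a_m$ is $\lfloor nx_m\rfloor$, limited to the range $[-n^2-1,n^2]$. The two outer cells are thus $\{x_m<-n\}$ and $\{x_m\ge n\}$.

Let $\gamma$ be an eigenvector of $K$ for $\lambda$. Number the sources and scale $\gamma$ so that $|\gamma_m|\le\gamma_M=1$. The coherent layer will deliver

$$
b=\sum_m\lfloor\gamma_ma_m\rfloor .
$$

**Lemma 5.** *For large $n$ there is an integer $Q\ge n$, with $\log Q$ polylogarithmic, for which the following holds. There are nonnegative random integers $v_m$, independent given $a$, with the law of $v_m$ depending only on $a_m$. Their sum $v$ is always less than $Q$, the pair $(b,v)$ always determines $a$, and*

$$
\log Q-H(v\mid a)\le\frac{M-1}2\log(2\pi en^2)+\frac12\log\frac{\det K}{\lambda\|\gamma\|^2}+O(1/n). \tag{5}
$$

*Proof.* We define a centralized entropy code and then encode it additively.

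*Prediction.* For $m<M$, consider the best linear predictor of $x_m$ from $(\gamma^Tx,x_1,\dots,x_{m-1})$. Let its error be $e_m$, with variance $\sigma_m^2$. The map $x\mapsto(\gamma^Tx,x_1,\dots,x_{M-1})$ has determinant $\pm1$, so

$$
\prod_{m<M}\sigma_m^2=\frac{\det K}{\gamma^TK\gamma}=\frac{\det K}{\lambda\|\gamma\|^2}. \tag{6}
$$

Round the predictor coefficients to $\lceil3\log_2n\rceil$ binary places. Let $d_m$ be $a_m$ minus the integer part of this predictor evaluated at $(b,a_1,\dots,a_{m-1})$. Then $(b,d_1,\dots,d_{M-1})$ determines $a$.

We always have $|d_m|\le\bar d$, for a positive integer $\bar d=O(n^2)$. Moreover $d_m=ne_m+O(1)$, unless some sample lies in an outer cell. That event has probability $O(e^{-n^2/2})$. Consequently

$$
\mathbf E(|d_m|+1)^2\le n^2\sigma_m^2\big(1+O(1/n)\big). \tag{7}
$$

*Interval code.* Choose $r$ with $n^3\le5^r<5n^3$, and put $T=5^r-12\bar d$. Let $\Phi$ be the standard normal distribution function. Let $\Phi_m(d)$ be an integer within distance 1 of $T\,\Phi(d/(n\sigma_m))$, to be specified below. Define

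$$
c_m(d)=\Phi_m(d)+3(d+\bar d)+1 .
$$

For $|d|\le\bar d$, the intervals $I_m(d)=[c_m(d),c_m(d+1))$ are nonempty and disjoint, and they lie in $[0,5^r)$. Their lengths satisfy

$$
|I_m(d)|\ge\frac{T}{\sqrt{2\pi n^2\sigma_m^2}}\exp\Big(-\frac{(|d|+1)^2}{2n^2\sigma_m^2}\Big).
$$

Encoder 1 draws independent uniform binary fractions $\zeta_m\in[0,1)$, each with $\lceil\log_2(5^rn)\rceil$ places. Set

$$
\Xi_m=c_m(d_m)+\big\lfloor\zeta_m|I_m(d_m)|\big\rfloor,\qquad m<M.
$$

Then $\Xi_m$ determines $d_m$. Given $a$, the $\Xi_m$ are independent, and each value of $\Xi_m$ has probability at most $(1+1/n)/|I_m(d_m)|$. With (7), this gives

$$
\log5^r-H(\Xi_m\mid a)\le\tfrac12\log(2\pi en^2\sigma_m^2)+O(1/n). \tag{8}
$$

*Circuit depth.* For $|d|>n\sigma_m\log n$, take $\Phi_m(d)$ to be $0$ or $T$, according to the sign of $d$. Otherwise use the Taylor polynomial of $T\,\Phi(d/(n\sigma_m))$ in $d$, of degree $O(\log^2n)$. Round its coefficients to $O(\log^3n)$ binary places, and round its value to the nearest integer. This has the required accuracy.

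The base-5 digits of $\Xi_m$ are now obtained from the locally known numbers $a_l$, $\lfloor\gamma_la_l\rfloor$ and $\zeta_m$ in a bounded number of stages. Each stage consists of comparisons, iterated sums, iterated products or integer divisions, on polylogarithmically many bits. By Theorem 5, each digit has circuit depth $O(\log\log n)$.

Encode every digit by Lemma 4, with a prime $q\in[n^2,2n^2]$. The resulting group $G$ has polylogarithmically many cyclic factors, and the total defect is $O(1/n)$. Apply (4) for each fixed $a$ and average. By (6) and (8), $\log|G|-H(V\mid a)$ is bounded by the right side of (5).

*Passing to integers.* In each cyclic factor $\mathbb Z_p$, every encoder represents its component in $\{0,\dots,p-1\}$. Encoder 1 adds $p$ times an independent uniform element of $\{0,\dots,n^2-1\}$. The integer sum is less than $p(n^2+M)$, and its residue is the group sum.

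Use these integers as the digits of $v_m$ in a mixed radix system with the radices $p(n^2+M)$. No carries occur. Let $Q$ be the product of the radices. Each factor raises the log-size by $\log(n^2+M)$, and the conditional entropy by at least $\log n^2$. The total loss is $O(1/n)$. ∎

### C. Formulation of encoders and decoders

Put

$$
k=\log Q,\qquad\tau=k^2\sqrt n,\qquad D_0=\Big(\frac{\det K}{\lambda MP}\Big)^{1/M}e^{3\tau/n},\qquad\delta=n\sqrt{D_0}.
$$

Here $k\ge\log n$ is polylogarithmic. Taking the constant in Theorem 2 large enough, we may assume $\delta\le e^{-7k}$. In particular, $D_0\le n^{-14}$.

*Fine codebooks.* The randomness in the $v_m$ is converted into data by the usual random coding argument for a multiple access channel [10].

For $\mathcal T\subseteq\{1,\dots,M\}$, let $v_{\mathcal T}=\sum_{m\in\mathcal T}v_m$ and $H_{\mathcal T}=H(v_{\mathcal T}\mid a)$. With $[m]=\{1,\dots,m\}$, define

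$$
h_m=H_{[m]}-H_{[m-1]},\qquad N_m=\lceil e^{nh_m-\tau}\rceil .
$$

Then

$$
\sum_m\log N_m\ge nH(v\mid a)-M\tau. \tag{9}
$$

For each cell sequence $(a_{m,1},\dots,a_{m,n})$, draw $N_m$ independent codewords of length $n$. Their letters are independent and follow the laws in Lemma 5. A *fine index*, which may be any function of $x_m$, selects one of these codewords.

**Lemma 6.** *Averaged over the sources and the codebooks, the probability that the cell sequences and the sum of the codewords fail to determine all fine indices is at most $2^{M+1}e^{-k^2/16}$.*

*Proof.* For $m\in\mathcal T$, data processing gives

$$
h_m=I(v_m;v_{[m]}\mid a)\le I(v_m;v_{\mathcal T\cap[m]}\mid a).
$$

Summing over $m\in\mathcal T$ yields $\sum_{m\in\mathcal T}h_m\le H_{\mathcal T}$. So at most $e^{nH_{\mathcal T}-\tau}$ index tuples differ from the true one exactly on a given nonempty set $\mathcal T$.

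Given the sources and the transmitted codewords, each such tuple produces the true sum with probability $e^{-\iota}$, where

$$
\iota=-\sum_{i=1}^n\log\Pr(v_{\mathcal T,i}\mid a_{1,i},\dots,a_{M,i}).
$$

The $n$ terms of $\iota$ are i.i.d. and nonnegative, with mean $H_{\mathcal T}$. Each exceeds $k+t$ with probability at most $e^{-t}$, so its second moment is at most $2k^2$. The Chernoff bound, with $e^{-y}\le1-y+y^2/2$ for $y\geq 0$, gives

$$
\Pr\{\iota<nH_{\mathcal T}-\tau/2\}\le e^{-\tau^2/(16nk^2)}=e^{-k^2/16}.
$$

Outside this event, the union bound over the tuples is at most $e^{-\tau/2}$. Now sum over $\mathcal T$. ∎

*Offsets.* The offset of a sample $x$ in cell $a$ is $\theta=nx-a$ for an inner cell, and $\theta=e^{n-|x|}$ for an outer cell. Thus $\theta\in[0,1]$.

At each time instant, one offset is sent linearly. It is that of encoder 1 for $i\le n/2$, and that of encoder 2 for $i>n/2$. Encoder $m$ quantizes its remaining $n_m$ offsets. We have $n_m\ge\lfloor n/2\rfloor$ and $\sum_mn_m=(M-1)n$.

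Divide $[0,1]^{n_m}$ into equal subcubes of side $\omega$, where $1/\omega=\lfloor e^{-3k}/\delta\rfloor$. Then $e^{3k}\delta\le\omega\le2e^{3k}\delta$. By Theorem 3, each subcube is covered by at most

$$
C_m=n^3\big(\omega/(\delta\sqrt{2\pi e})\big)^{n_m}
$$

balls of radius $\delta\sqrt{n_m}$, all of which meet it. Note that $C_m\ge e^{nk}\ge N_m$.

The encoder finds its subcube and a ball containing its offsets. The ball number modulo $N_m$ is the fine index. The quotient and the subcube number form the *protected message*, which takes at most

$$
W_m=\omega^{-n_m}\lceil C_m/N_m\rceil\le2n^3(2\pi e\delta^2)^{-n_m/2}/N_m \tag{10}
$$

values. This message is written as $n$ digits $t_{m,i}$ in base $B_m=\lceil W_m^{1/n}\rceil$.

*Channel input.* Let $B=QB_1\cdots B_M$ and $\Delta=(1+2/n)/\delta$. Encoder $m$ sends

$$
y_{m,i}=\Delta\Big(B\lfloor\gamma_ma_{m,i}\rfloor+QB_1\cdots B_{m-1}\,t_{m,i}+v_{m,i}\Big)+\frac{\theta_{m,i}}{\delta}\,1\{\theta_{m,i}\text{ is sent linearly}\}. \tag{11}
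$$

*Decoder.* The receiver writes $z_i$ as an integer multiple of $\Delta$ plus a remainder in $[-1/(n\delta),(1+1/n)/\delta)$. If the integers could not have arisen from (11), it outputs zero.

Let $\mathcal G$ be the event that $|w_i|<1/(n\delta)$ for all $i$. On $\mathcal G$ the integers are correct. Their digits give $b_i$, all protected messages, and the sums $v_i$. By Lemma 5, they also give all cells. The remainder multiplied by $\delta$ estimates the linearly sent offset, with error $\delta w_i$.

If exactly one tuple of fine indices is consistent with the sums, the quantized offsets are estimated by the ball centers. Otherwise the subcube centers are used.

An offset estimate $\hat\theta$ gives $\hat x=(a+\hat\theta)/n$ in an inner cell. In an outer cell it gives $|\hat x|=n-\log\max(\hat\theta,\delta)$, with the sign of that cell.

### D. Distortion and power calculation

*Proof of Theorem 2.* We verify the power constraint, and then bound three contributions to the distortion.

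*Power.* Since $W_m^{1/n}\ge\omega^{-1/3}\ge n$, we have $\log B_m\le(\log W_m+1)/n$. Combining (5), (9) and (10), and using $n^2/\delta^2=1/D_0$, gives

$$
\log B\le\frac12\log\frac{\det K}{\lambda\|\gamma\|^2D_0^{M-1}}+\frac{M\tau}n+O\Big(\frac{\log n}n\Big).
$$

For every choice of codebooks, (11) implies $|y_{m,i}|\le\Delta B\,(n|\gamma_m||x_{m,i}|+4)$. Hence

$$
\frac1n\sum_m\mathbf E\|y_m\|^2\le\frac{B^2\|\gamma\|^2}{D_0}\big(1+O(1/n)\big)\le MP\exp\Big(-\frac{M\tau}n+O\Big(\frac{\log n}n\Big)\Big).
$$

This is at most $MP$ for large $n$.

*Inner cells, on $\mathcal G$.* A linearly sent sample contributes at most $\delta^2/n^2=D_0$. If the fine indices are determined, the quantized samples of encoder $m$ have total squared error at most $n_mD_0$. If they are not, each such sample has squared error at most $\omega^2/n^2\le4e^{6k}D_0$. By Lemma 6, the contribution to $D$, averaged over the codebooks, is at most

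$$
D_0\big(1+2^{M+3}e^{6k-k^2/16}\big)\le D_0(1+1/n).
$$

It is essential here that a failure multiplies the distortion by a factor that does not depend on $P$.

*Outer cells, on $\mathcal G$.* Let $e=\hat\theta-\theta$ and $\theta'=\max(\hat\theta,\delta)$. If $\theta'\ge\theta$, then $\log(\theta'/\theta)\le\max(|e|,\delta)/\theta$. If $\theta'<\theta$, then $\log(\theta/\theta')\le|e|/\theta'$ and $\theta\le\theta'(1+|e|/\delta)$. In both cases

$$
|\hat x-x|\le\delta\,(1+|e|/\delta)^2\exp(|x|-n).
$$

For a quantized sample, $|e|/\delta\le2\exp(3k)$. For a linearly sent sample, $e/\delta=w_i$, which is independent of $x$. Moreover,

$$
\mathbf E\big[\exp\big(2(|x|-n)\big);\,|x|\ge n\big]\le\exp(-n^2/2).
$$

The contribution is $O\big(n^2D_0\exp(12k-n^2/2)\big)$, which is at most $D_0/n$.

*Anomalous distortion, outside $\mathcal G$.* Since $D_0\le n^{-14}$, the guard distance $1/(n\delta)$ is at least $D_0^{-1/4}$. Thus

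$$
\Pr(\mathcal G^c)\le2n\exp\big(-D_0^{-1/2}/2\big).
$$

The event $\mathcal G$ is independent of the sources, and every estimate is $O(n+\log(1/D_0))$. Uniformly in $D_0\le n^{-14}$, the contribution is at most $D_0/n$ for large $n$.

Some deterministic choice of codebooks therefore achieves $D\le D_0(1+3/n)$. Since

$$
D_0=D^*\Big(1+\frac1{\lambda MP}\Big)^{1/M}\exp\big(3k^2/\sqrt n\big),
$$

we obtain $\Gamma_n(P)\le4k^2/\sqrt n$. ∎

For equal nonnegative correlations one can take $\gamma=(1,\dots,1)$. The power calculation then bounds the power of each individual encoder by $P$, so no time sharing is needed.

### E. High SNR analysis

Let $n(\epsilon)$ be the least code length for which $\limsup_{P\to\infty}\Gamma_n(P)\le\epsilon$.

**Corollary 1.** *If $K\ne I$, then (1) holds, and for all small $\epsilon>0$,*

$$
c\,\epsilon^{-2}\le n(\epsilon)\le\epsilon^{-2}\big(\log(1/\epsilon)\big)^C .
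$$

*If $K=I$, or if the encoders collaborate, then $n(\epsilon)\le C\epsilon^{-1}\log(1/\epsilon)$ for all small $\epsilon>0$.*

*Proof.* Theorems 1 and 2 give (1). The upper bounds on $n(\epsilon)$ follow from Theorem 2 and Proposition 1.

Repeating a code shows that $\Gamma_n(P)\ge\Gamma_{jn}(P)$ for every positive integer $j$. With a large fixed $j$, Theorem 1 then gives $\liminf_{P\to\infty}\Gamma_n(P)\ge c/\sqrt n$ for every $n\ge1$. This is the lower bound on $n(\epsilon)$. ∎

## IV. Summary and extensions

For a fixed nonsingular covariance matrix with equal variances, the distortion lower bound on the GMAC can be approached at high SNR with a delay that does not grow with the SNR. The gap that correlation causes in [2], [3] is therefore not a barrier for codes of bounded length. Correlation does, however, change the speed of convergence. A high-SNR gap of $\epsilon$ requires a delay of $\epsilon^{-2+o(1)}$ when correlated sources are encoded separately. A delay of $\epsilon^{-1+o(1)}$ suffices for independent sources or collaborating encoders.

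Three questions remain.

1. The logarithmic factor in (1) is not determined. A similar factor was left open in the point-to-point problem of [5].
2. Theorem 2 assumes an SNR that is at least quasi-polynomial in $n$. It does not give the optimal distortion at a fixed SNR.
3. The scheme is an existence proof, with random codebooks and exhaustive decoding. It would be of practical interest to obtain the coherent gain at bounded delay with a simple mapping.

## Appendix

**Theorem 3 (Rogers [11]).** *For $d\ge3$, $\mathbb R^d$ has a covering by equal balls with density at most $d\log d+d\log\log d+5d$.*

Let $\mathbb B_r$ be the ball of radius $r$, and let $d$ be large. Averaging over translates of the covering shows that a bounded set $S$ is covered by at most $d^{3/2}\operatorname{vol}(S+\mathbb B_r)/\operatorname{vol}(\mathbb B_r)$ balls of radius $r$. We also use Stirling's estimate

$$
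\frac{(2\pi er^2/d)^{d/2}}{2\sqrt d}\le\operatorname{vol}(\mathbb B_r)\le(2\pi er^2/d)^{d/2}.
$$

**Theorem 4 (Barrington [12]).** *Let a Boolean function have a circuit of depth $h$, made of negations and fan-in-two AND and OR gates. Fix a 5-cycle. There is a product of at most $4^h$ permutations of five points, each determined by one input bit, which equals that 5-cycle when the function is 1 and the identity when it is 0.*

**Theorem 5 (Beame, Cook and Hoover [13]).** *The product of $N$ integers of $N$ bits, and the integer quotient of two $N$-bit integers, have fan-in-two Boolean circuits of depth $O(\log N)$.*

The same depth bound is classical for comparison and for the sum of $N$ integers of $N$ bits.
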